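# A Sharp Chain Rule for Rademacher Complexity in Multitask Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for multitask representation learning rest on a chain rule, which splits the complexity of a composite class between the shared representation and the task-specific mappings. For $T$ tasks with $N$ samples each, the standard rule uses Gaussian complexity and multiplies both terms by $\log(NT)$. We determine the optimal trade-off between the two multipliers, up to universal constants, for both Rademacher and Gaussian complexity. The logarithm can be removed from the representation term, and the best common multiplier has order $\log N/\log\log N$ for every $T$. In the worst case, every learning algorithm pays this factor in its excess risk. We also answer a question of Maurer by proving his Gaussian chain rule with constants $7.7$ and $2$, without majorizing measures.

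## 1 Introduction

Multitask learners often fit one representation $\phi\in\Phi$ to all tasks and one mapping $f_t\in\mathcal F$ to each task. Their guarantees require a bound on the complexity of the composite class in terms of its two parts. Maurer (2014) posed this problem for Gaussian complexity, and Chu and Raginsky (2023) posed it for Rademacher complexity. Their answers involve further quantities, namely widths of difference quotients or uniform entropy numbers. Tripuraneni et al. (2020) use only the two Gaussian complexities, but lose a factor $\log(NT)$. Working on imitation learning, Chan et al. (2023) proposed to avoid such logarithms by passing to the Rademacher complexity of $\Phi$ through vector contraction. Contraction applies to fixed mappings, however, and does not account for the supremum over $\mathcal F$. We treat learned mappings and find the exact price of learning them.

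The paper makes three contributions. (1) We prove a Rademacher chain rule by bounding a rate–distortion cost one scale at a time. Its multipliers depend on neither the number of tasks nor the dimension, and the representation term needs no logarithm. (2) We show that the resulting trade-off is optimal, so no chain rule of this form has two constant multipliers. A minimax lower bound shows that the loss comes from the learning problem itself. (3) Maurer (2014, Remark 2) asked whether his own chain rule has a proof that avoids majorizing measures and gives smaller constants. We give one. Our upper bounds build on the information-theoretic treatment of suprema by Liu (2025), Zadik (2026), and Liu and Zadik (2026).

## 2 Preliminaries

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The **width** of a nonempty set $S\subset\mathbb R^k$ is $w(S)=\mathbb E\sup_{v\in S}\langle\xi,v\rangle$, where $\xi$ has independent Rademacher coordinates. In the **Gaussian case**, the coordinates of $\xi$ are standard normal in every definition. We write $g(S)$ when we specifically mean the Gaussian width.

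Let $\Phi$ be a class of maps $\mathcal X\to\mathbb R^D$, and let $\mathcal F$ be a class of $L$-Lipschitz maps $\mathbb R^D\to\mathbb R$. Fix inputs $X=(x_{t,n})_{t\in[T],n\in[N]}$ and put $\mathcal Z=\{(\phi(x_{t,n}))_{t,n}:\phi\in\Phi\}\subset\mathbb R^{DNT}$. For $z\in\mathbb R^{DNT}$ and $\boldsymbol f=(f_1,\dots,f_T)\in\mathcal F^{\otimes T}$, write
$$\boldsymbol f(z)=(f_t(z_{t,n}))_{t,n},\qquad \mathcal F(z_t)=\{(f(z_{t,n}))_n:f\in\mathcal F\}.$$
The **empirical Rademacher complexities** of the representation class and the composite class are
$$\hat{\mathfrak R}_X(\Phi)=\frac{w(\mathcal Z)}{NT},\qquad \hat{\mathfrak R}_X(\mathcal F^{\otimes T}\circ\Phi)=\frac{w(\{\boldsymbol f(z):\boldsymbol f\in\mathcal F^{\otimes T},\,z\in\mathcal Z\})}{NT}.$$
We measure $\mathcal F$ either on the represented sample or on arbitrary points:
$$\hat{\mathfrak R}_X(\mathcal F\mid\Phi)=\sup_{z\in\mathcal Z,\,t\in[T]}\frac{w(\mathcal F(z_t))}{N}\quad\le\quad\bar{\mathfrak R}_N(\mathcal F)=\sup_{z_1\in\mathbb R^{DN}}\frac{w(\mathcal F(z_1))}{N}.$$
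Our chain rule holds with the smaller quantity, and our lower bounds hold with the larger one.

In the learning problem, task $t$ supplies $N$ i.i.d. pairs $(x_{t,n},y_{t,n})$ from a distribution $\mathbb P_t$, independently across tasks. The loss $\ell$ takes values in $[0,1]$ and is 1-Lipschitz in its first argument. The **risk** is $R(\boldsymbol f,\phi)=\frac1T\sum_t\mathbb E_{\mathbb P_t}\ell(f_t(\phi(x)),y)$, and empirical risk minimization (ERM) minimizes its sample version $\hat R$. We set $\mathfrak R_{NT}(\Phi)=\mathbb E\hat{\mathfrak R}_X(\Phi)$.

## 3 Chain Rules with Learned Task-specific Mappings

Our main result is the following. Appendix B outlines the analysis, and Appendix C contains all proofs.

**Theorem 1.** *(Rademacher Chain Rule.) There is a universal constant $C$ such that, for all classes and inputs as above and every $\lambda\ge2$,*
$$\hat{\mathfrak R}_X(\mathcal F^{\otimes T}\circ\Phi)\le C\left[\lambda L\,\hat{\mathfrak R}_X(\Phi)+\Big(1+\frac{\log N}{\log\lambda}\Big)\hat{\mathfrak R}_X(\mathcal F\mid\Phi)\right].$$
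*The same inequality holds in the Gaussian case.*

With $\lambda=2$, the representation costs what it would cost for fixed mappings, up to a constant. With $\lambda=2N^\epsilon$, the multiplier of the second term is $O(1+1/\epsilon)$. With $\lambda=2\sqrt{\log N}$ and $N\ge16$, both multipliers are $O(\log N/\log\log N)$.

**Corollary 1.** *(Multitask Excess Risk Bound.) Let $(\hat{\boldsymbol f},\hat\phi)$ be an ERM. Fix $\lambda\ge2$ and any $(\boldsymbol f^*,\phi^*)\in\mathcal F^{\otimes T}\times\Phi$. With probability at least $1-\delta$,*
$$R(\hat{\boldsymbol f},\hat\phi)-R(\boldsymbol f^*,\phi^*)\le 2C\left[\lambda L\,\mathfrak R_{NT}(\Phi)+\Big(1+\frac{\log N}{\log\lambda}\Big)\bar{\mathfrak R}_N(\mathcal F)\right]+\sqrt{\frac{2\log(1/\delta)}{NT}}.$$
*In expectation, the bound holds without its last term.*

**Remark 1.** The excess risk bounds the task-average representation difference of Tripuraneni et al. (2020), so Corollary 1 carries over to transfer guarantees under task diversity. Theorem 1 also allows a mapping to depend on the position $(t,n)$; see Appendix C.1. It therefore covers vector-valued mappings followed by a Lipschitz loss, including the log-softmax loss of Chan et al. (2023).

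When the difference quotients of the mappings have small width, Maurer's chain rule has no logarithm. Its constants, however, come from the majorizing measure theorem. A lemma from the proof of Theorem 1 lets us replace them by small ones.

**Theorem 2.** *(Gaussian Chain Rule with Small Constants.) Let $S\subset\mathbb R^k$ be finite, and let $\mathcal G$ be a finite class of $L$-Lipschitz maps $S\to\mathbb R^{k'}$. Suppose that $g(\{f(z)-f(z'):f\in\mathcal G\})\le Q\|z-z'\|$ for all $z,z'\in S$. Then, for every $z_0\in S$,*
$$g(\{f(z):f\in\mathcal G,z\in S\})\le2\sqrt2\,e\,L\,g(S)+2Q\operatorname{diam}(S)+g(\{f(z_0):f\in\mathcal G\}).$$

## 4 Lower Bounds

Theorem 1 leaves two questions: *(i)* can its trade-off be improved, and *(ii)* can a learner other than ERM avoid the extra factor? Both answers are negative.

**Theorem 3.** *(Optimality of the Trade-off.) Fix $N,T\ge1$ and $\beta\ge2$. Suppose that*
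$$\hat{\mathfrak R}_X(\mathcal F^{\otimes T}\circ\Phi)\le\beta L\,\hat{\mathfrak R}_X(\Phi)+\alpha\,\bar{\mathfrak R}_N(\mathcal F)$$
*for all dimensions, finite classes and inputs. Then $\alpha\ge c(1+\log N/\log\beta)$ for a universal $c>0$. For $N\ge16$, the least valid common multiplier $\alpha=\beta$ is $\Theta(\log N/\log\log N)$. Both claims also hold in the Gaussian case.*

Thus, once $\beta$ exceeds a universal constant, the least valid $\alpha$ has order $1+\log N/\log\beta$. The two terms behave differently. A constant multiplier on the representation costs a factor $\log N$ on the mappings. A constant multiplier on the mappings costs a power of $N$ on the representation.

**Theorem 4.** *(Minimax Lower Bound.) There are universal constants $c,N_0>0$ with the following property. For all $N\ge N_0$ and $T\ge1$, there are finite classes with $L=2$, a loss as in Section 2, and a finite family of problems $(\mathbb P_1,\dots,\mathbb P_T)$. In each problem, $\mathcal F^{\otimes T}\circ\Phi$ contains a Bayes-optimal predictor, and*
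$$\mathfrak R_{NT}(\Phi)\le\frac{10}{\sqrt N},\qquad\bar{\mathfrak R}_N(\mathcal F)\le\frac4{\sqrt N}.$$
*Every learner, even a randomized or improper one, has expected excess risk at least $\dfrac{c\log N}{\sqrt N\log\log N}$ on some problem in the family.*

By Corollary 1, ERM attains this rate on every problem satisfying the same bounds.

## 5 Conclusion and Future Directions

We have determined how well the complexity of a Lipschitz composition can be bounded by the complexities of its parts, and shown that the resulting factor also appears in the minimax risk. Our lower bounds use representations of dimension up to $2N$, so the optimal trade-off in a fixed dimension remains open. Theorem 4 uses a loss built for the construction and, when $T>1$, different input distributions for different tasks. It would be useful to know the answer for standard losses and a common input distribution. We also do not know the best constants in Theorem 2.

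## References

A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Annals of Mathematics*, 180:1167–1203, 2014.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

B. Chan, K. Pereida, and J. Bergstra. A statistical guarantee for representation transfer in multitask imitation learning. arXiv:2311.01589, 2023.

Y. Chu and M. Raginsky. A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474, 2023.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51:1261–1282, 2005.

J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

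J. Liu and I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.

A. Maurer. A chain rule for the expected suprema of Gaussian processes. *ALT*, 2014. arXiv:1411.2635.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 17, 2016.

R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. Preprint, 2026.

N. Tripuraneni, M. I. Jordan, and C. Jin. On the theory of transfer learning: The importance of task diversity. *NeurIPS*, 2020.

I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

## A Related Work

The closest result is the chain rule of Tripuraneni et al. (2020). It bounds the Gaussian complexity of the composite class by $O(\log(NT))$ times the sum of the two Gaussian terms, plus a small remainder. Converting it to Rademacher complexity costs a further square root of a logarithm. Maurer (2014) proved Theorem 2 with unspecified constants, and Maurer et al. (2016) applied it to multitask learning. Chu and Raginsky (2023) brought the theorem of Bednorz and Latała (2014) to this problem. They obtain a representation term without a logarithm, but measure $\mathcal F$ through difference quotients or supremum-norm entropy on an auxiliary set. This sharpens a bound of Golowich et al. (2018) for the class of all univariate Lipschitz maps. When $\mathcal F$ is a singleton, Theorem 1 recovers the vector-contraction inequality of Maurer (2016) up to a constant.

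The description of widths by rate–distortion integrals is due to Liu (2025) in the Gaussian case. The Rademacher case is due to Liu and Zadik (2026), who also credit unpublished notes of van Handel. Theorem 5 below is a truncated variant of these results, proved here for completeness. Lemma 1 is due to Pathak and Zhivotovskiy (2026) and Zadik (2026). Theorem 2 combines that lemma with Maurer's increment bound and with mutual-information chaining (Asadi et al., 2018). The main new ingredients are Theorems 6 and 7.

## B Theoretical Analysis

The upper bound has two steps: (1) expressing width as an integral, over scales, of the cost of describing a random vector, and (2) bounding this cost for a composition. The lower bounds come from one construction.

Let $\psi(a)=\min(a^2,1)$, or $\psi(a)=a^2$ in the Gaussian case. For $r>0$, put $\Delta_r(v)=\sum_i\psi(v_i/r)$, where the sum is over all scalar coordinates. We write $I$ for mutual information.

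**Definition 1.** (Rate–distortion Cost.) Let $V$ be a random vector with finitely many values. A *reconstruction* of $V$ is a finitely valued random vector $V'$ generated from $V$ and fresh randomness. The cost of $V$ at scale $r$ is
$$K_V(r)=\inf_{V'}\{I(V;V')+\mathbb E\Delta_r(V-V')\}.$$

The cost is nonincreasing in $r$, and its integral is comparable with width.

**Theorem 5.** *(Width and Cost.) Let $V$ take values in a finite set $S\subset\mathbb R^k$.*

*(a) For a universal constant $c_0$, we have $\int_0^\infty K_V(r)\,dr\le c_0w(S)$.*

*(b) For every coupling of $V$ with $\xi$ and every $s>0$, we have $\mathbb E\langle\xi,V\rangle\le3ks+64\int_s^\infty K_V(r)\,dr$.*

To describe $\boldsymbol f(Z)$, we first describe an approximation $U$ of the representation $Z$, and then describe $\boldsymbol f(U)$. The Lipschitz property controls the error of replacing $Z$ by $U$. We keep $U$ fixed over a whole window of scales, so that the mappings are paid for only once in that window.

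**Theorem 6.** *(Cost of a Composition.) Let $\mathcal F$ and $\mathcal Z$ be finite, with $L=1$. Let $h>0$ satisfy $w(\mathcal F(z_t))\le h$ for all $z\in\mathcal Z$ and $t\in[T]$. Let $(\boldsymbol f,Z)$ be any random element of $\mathcal F^{\otimes T}\times\mathcal Z$, and put $V=\boldsymbol f(Z)$. For all $s>0$ and $\lambda\ge2$,*
$$\int_{s/\lambda}^{\lambda s}K_V(r)\,dr\le16\lambda sK_Z(s)+2c_0Th,\tag{1}$$
$$\int_h^\infty K_V(r)\,dr\le2c_0w(\mathcal Z)+16Th.\tag{2}$$

Only the scales in $[h/N,h]$ will need windows, which explains why the multipliers do not depend on $T$.

For the lower bounds, we force a separate payment at each of $m$ scales. The mappings correspond to paths in a tree, and a mapping can use level $j$ only if the representation encodes its first $j-1$ choices. A fixed sample then gains little from having many levels, while a learned representation gains from all of them.

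**Theorem 7.** *(Nested Classes.) Let $\rho\ge10$ and $m\ge1$ be integers with $d:=\rho^{2m}\le N$. There are finite classes on $\mathcal X=[T]\times[d]$, with $D=2d$ and $L=2$, for which the following hold in both the Rademacher and Gaussian cases. Call $X$ admissible if the inputs of each task $t$ lie in $\{t\}\times[d]$.*

*(a) $\hat{\mathfrak R}_X(\Phi)\le10m/(\rho\sqrt N)$ for every admissible $X$.*

*(b) $\bar{\mathfrak R}_N(\mathcal F)\le4/\sqrt N$.*

*(c) $\hat{\mathfrak R}_X(\mathcal F^{\otimes T}\circ\Phi)\ge m/(2\sqrt N)$ for some admissible $X$.*

## C Detailed Proofs

Appendices C.1 and C.2 fix the assumptions and collect known tools. Appendices C.3–C.5 prove the results of Appendix B, and Appendices C.6–C.9 prove those of the main text.

### C.1 Assumptions

The proofs of Theorems 1 and 6 use only the following property of the mappings.

**Assumption 1.** (Lipschitz Mappings.) At each position $(t,n)$, each $f\in\mathcal F$ acts by an $L$-Lipschitz map $\mathbb R^D\to\mathbb R$, where $L>0$. This map may depend on the position.

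For Corollary 1 we also assume that an ERM exists and that the relevant quantities are measurable.

### C.2 Useful Definitions and Results

We use the following standard facts; see Boucheron et al. (2013). They hold for both choices of $\xi$.

- We have $\mathbb Ee^{\langle\xi,v\rangle}\le e^{\|v\|^2/2}$. Hence $\mathbb P(\langle\xi,v\rangle>u\|v\|)\le e^{-u^2/2}$ for $u\ge0$, and $w(S)\le\max_{v\in S}\|v\|\sqrt{2\log|S|}$.
- Khintchine's inequality gives $\mathbb E|\langle\xi,v\rangle|\ge\|v\|/\sqrt2$. Since $w(\{v,v'\})=\frac12\mathbb E|\langle\xi,v-v'\rangle|$, it follows that $\operatorname{diam}(S)^2\le8w(S)^2$.
- (Donsker–Varadhan.) If $W$ is finitely valued and $\mathbb Ee^{H(\xi,v)}\le1$ for each fixed $v$, then $\mathbb EH(\xi,W)\le I(\xi;W)$.

The first and third facts give, for every $r>0$,
$$\mathbb E\langle\xi,W\rangle\le rI(\xi;W)+\frac{\mathbb E\|W\|^2}{2r}.\tag{3}$$
The definition of $\psi$ gives
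$$\Delta_r(v+v')\le2\Delta_r(v)+2\Delta_r(v'),\qquad\Delta_r(v)\le\max(1,s^2/r^2)\,\Delta_s(v).\tag{4}$$
It also gives $\psi(\|v\|)\le\sum_i\psi(v_i)$. When $L=1$, applying this at each position yields a Lipschitz bound at scale $r$:
$$\Delta_r(\boldsymbol f(z)-\boldsymbol f(z'))\le\Delta_r(z-z').\tag{5}$$
This inequality is pointwise, so it remains valid when $\boldsymbol f$ depends on $\xi$.

**Theorem 8.** *(Bernoulli Theorem; Bednorz and Latała, 2014, Theorem 1.1.) There is a universal $C_0$ such that every bounded $S\subset\mathbb R^k$ is contained in a sum $S_1+S_2$ with $\sup_{v\in S_1}\|v\|_1\le C_0w(S)$ and $g(S_2)\le C_0w(S)$. Here $w$ is the Rademacher width.*

Let $V$ take values in a finite set $S$, and let $\gamma$ be an independent standard Gaussian vector. For $u\ge0$, put
$$M(u)=\mathbb E\|V-\mathbb E[V\mid uV+\gamma]\|^2,\qquad\iota(u)=I(V;uV+\gamma).$$
The function $M$ is continuous and nonincreasing. The I–MMSE identity of Guo et al. (2005) states that
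$$\iota(u)=\int_0^uvM(v)\,dv.\tag{6}$$
For $u>0$, let $\hat V_u$ be a point of $S$ nearest to $V+\gamma/u$, and put $\mathcal E(u)=\mathbb E\|V-\hat V_u\|^2$.

**Lemma 1.** *(Width as Integrated Error.) We have $\int_0^\infty M(u)\,du\le\int_0^\infty\mathcal E(u)\,du=2g(S)$.*

**Proof.** The conditional mean minimizes squared error, so $M\le\mathcal E$. The function
$$\Psi(u)=\max_{v\in S}\{\langle\gamma,v-V\rangle-u\|v-V\|^2/2\}$$
is piecewise linear and vanishes for large $u$. The maximum is attained at $\hat V_u$, so $\Psi'(u)=-\|\hat V_u-V\|^2/2$ almost everywhere. Integrate over $u$ and use $\mathbb E\Psi(0)=g(S)$. $\square$

### C.3 Proof of Theorem 5

**Part (a).** In the Gaussian case, the reconstruction $\hat V_u$ gives $K_V(1/u)\le\iota(u)+u^2\mathcal E(u)$. By (6), Tonelli's theorem and Lemma 1,
$$\int_0^\infty K_V(r)\,dr\le\int_0^\infty\Big(\frac{\iota(u)}{u^2}+\mathcal E(u)\Big)du=\int_0^\infty(M(u)+\mathcal E(u))\,du\le4g(S).$$

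In the Rademacher case, use Theorem 8 to write $V=V_1+V_2$, where $V_i\in S_i$ is a function of $V$. Any reconstruction of $V_2$ is a reconstruction of $V$ with the same mutual information. By (4),
$$K_V(r)\le2\mathbb E\Delta_r(V_1)+2K^{\mathrm G}_{V_2}(r),$$
where $K^{\mathrm G}$ is the Gaussian cost. Since $\int_0^\infty\min(a^2/r^2,1)\,dr=2|a|$, the integral of $K_V$ is at most $4\mathbb E\|V_1\|_1+8g(S_2)\le12C_0w(S)$.

**Part (b).** Put $r_j=2^js$, and take $J\ge2$ large enough that $\|V\|_\infty\le r_J/3$. Choose reconstructions $V_1,\dots,V_{J-1}$ that are independent of each other and of $\xi$ given $V$. Set $V_J=0$ and
$$\kappa_j=I(V;V_j)+\mathbb E\Delta_{r_j}(V-V_j),\qquad\Lambda=\sum_{j=1}^Jr_j\kappa_j.$$
We have $r_jK_V(r_j)\le2\int_{r_{j-1}}^{r_j}K_V$ and $r_J\kappa_J\le\mathbb E\|V\|^2/r_J$. For any $\epsilon>0$, a large $J$ and near-optimal reconstructions therefore give $\Lambda\le2\int_s^\infty K_V+\epsilon$. It suffices to prove $\mathbb E\langle\xi,V\rangle\le3ks+32\Lambda$.

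In the Rademacher case, for each coordinate $i$, let $j(i)$ be the least $j\in[J]$ such that
$$|V_{l,i}-V_{l+1,i}|\le r_l\quad\text{for all }j\le l<J.$$
In the Gaussian case, let $j(i)=1$. For $1\le j<J$, define $W_{j,i}=(V_{j,i}-V_{j+1,i})\mathbf 1\{j\ge j(i)\}$.

The vector $W_j$ is a function of $V_j,\dots,V_J$. Data processing and conditional independence give $I(\xi;W_j)\le\sum_{l\ge j}\kappa_l$. By construction and (4),
$$\mathbb E\|W_j\|^2\le r_j^2\,\mathbb E\Delta_{r_j}(V_j-V_{j+1})\le r_j^2(2\kappa_j+8\kappa_{j+1}).$$
Applying (3) at scale $r_j$ and summing gives
$$\sum_{j<J}\mathbb E\langle\xi,W_j\rangle\le\sum_{j<J}r_j\Big(\sum_{l\ge j}\kappa_l+\kappa_j+4\kappa_{j+1}\Big)\le5\Lambda.$$

It remains to treat $W=V-\sum_{j<J}W_j$, whose $i$th coordinate is that of $V-V_{j(i)}$. In the Gaussian case,
$$\mathbb E\langle\xi,W\rangle\le\frac{r_1k}2+\frac{\mathbb E\|V-V_1\|^2}{2r_1}\le ks+\Lambda.$$

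In the Rademacher case, fix $i$ and write $\delta_l=|(V-V_l)_i|$. Let $p$ be the largest $l\in[J]$ with $\delta_l>r_l/3$, or $p=0$ if there is none. Then $p<J$. For $p<l<J$, we have $|V_{l,i}-V_{l+1,i}|\le\delta_l+\delta_{l+1}\le r_l$, so $j(i)\le p+1$. Consequently,
$$\delta_{j(i)}\le\delta_{p+1}+\sum_{l=j(i)}^pr_l\le3r_p.$$
If $p\ge1$, then $\psi(\delta_p/r_p)\ge1/9$. In every case, therefore,
$$\delta_{j(i)}\le3s+27\sum_{l=1}^Jr_l\psi(\delta_l/r_l).$$
Summing over coordinates gives $\mathbb E\langle\xi,W\rangle\le\mathbb E\|W\|_1\le3ks+27\Lambda$. $\square$

### C.4 Proof of Theorem 6

Take any reconstruction $Z'$ of $Z$, and put $\kappa=I(Z;Z')+\mathbb E\Delta_s(Z-Z')$. Let $U\in\mathcal Z$ minimize $\Delta_s(Z'-U)$, with ties broken by a fixed order. Since $Z\in\mathcal Z$, (4) gives $\Delta_s(Z-U)\le4\Delta_s(Z-Z')$. Hence
$$I(Z;U)+\mathbb E\Delta_s(Z-U)\le4\kappa.\tag{7}$$

Let $V^u$ have the conditional law of $\boldsymbol f(u)$ given $U=u$. It takes values in $\prod_t\mathcal F(u_t)$, whose width is at most $Th$. By Theorem 5(a),
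$$\int_0^\infty K_{V^u}(r)\,dr\le c_0Th.\tag{8}$$

Fix $r$. Given $U=u$, generate $V'$ from $\boldsymbol f(u)$ by any reconstruction rule for $V^u$. Since $U$ is independent of $\boldsymbol f$ given $Z$,
$$I(V;V')\le I(\boldsymbol f,Z;U,V')=I(Z;U)+I(\boldsymbol f(U);V'\mid U).$$
By (4) and the Lipschitz bound (5),
$$\Delta_r(V-V')\le2\Delta_r(Z-U)+2\Delta_r(\boldsymbol f(U)-V').$$
Optimize the rule separately for each $u$, and apply (4) and (7). This gives
$$K_V(r)\le8\kappa\max(1,s^2/r^2)+2\sum_u\mathbb P(U=u)K_{V^u}(r).$$
The variable $U$ does not depend on $r$, so we can integrate and use (8). The integral of $\max(1,s^2/r^2)$ over $[s/\lambda,\lambda s]$ is $2(\lambda-1)s$. Taking the infimum over $Z'$ proves (1).

For (2), fix a deterministic $\boldsymbol f^0\in\mathcal F^{\otimes T}$. The diameter bound, applied to each task, gives $\|\boldsymbol f(Z)-\boldsymbol f^0(Z)\|^2\le8Th^2$. For any reconstruction $Z'$ of $Z$, put $V'=\boldsymbol f^0(Z')$. Then $I(V;V')\le I(Z;Z')$, and (4) and (5) yield
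$$K_V(r)\le2K_Z(r)+16Th^2/r^2.$$
Integrate over $[h,\infty)$ and apply Theorem 5(a) to $Z$. $\square$

### C.5 Proof of Theorem 7

**Construction.** For $j\in[m]$, put $a_j=\rho^{-j}$ and $d_j=\rho^{2j}$. Then $a_j\sqrt{d_j}=1$ and $\sum_ja_j\le1/9$. Let $\Sigma_j$ be the set of functions $[d]\to\{-1,1\}$ that depend only on the residue modulo $d_j$, so that $|\Sigma_j|=2^{d_j}$.

By comparing volumes, a maximal $1/2$-separated subset of the unit ball of $\mathbb R^d$ has at least $2^d$ points. Choose an injection $b_j$ of $\Sigma_j$ into such a subset.

A *node* of depth $j\in\{0,\dots,m\}$ is a sequence $v=(\sigma_1,\dots,\sigma_j)$ with $\sigma_l\in\Sigma_l$. For $j<m$, define
$$\theta_v=8\sum_{l=1}^ja_{l+1}b_l(\sigma_l),\qquad p_v(z)=\min\{a_{j+1},(2a_{j+1}-\|z-\theta_v\|)_+\}.$$
Let $P_v$ be the closed ball of radius $a_{j+1}$ about $\theta_v$, and let $B_v$ be the open ball of twice that radius. The function $p_v$ equals $a_{j+1}$ on $P_v$ and vanishes outside $B_v$.

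For $j<m-1$, the centres of the children of $v$ lie within $8a_{j+2}$ of $\theta_v$ and are at least $4a_{j+2}$ apart. Since $10a_{j+2}\le a_{j+1}$, the children's open balls are disjoint subsets of $P_v$. By induction, the balls $B_v$ at any fixed depth are disjoint.

Let $\mathbf e_x$ be the $x$th basis vector of $\mathbb R^d$, and put $q_x(u)=(1-2\|u-\mathbf e_x\|)_+$. These functions have disjoint supports. For a node $\sigma$ of depth $m$, write $\sigma_{<j}=(\sigma_1,\dots,\sigma_{j-1})$ and define
$$\phi_\sigma(x)=(\mathbf e_x,\theta_{\sigma_{<m}}),\qquad f_\sigma(u,z)=\sum_{x\in[d]}q_x(u)\sum_{j=1}^m\sigma_j(x)\,p_{\sigma_{<j}}(z).$$
Let $\mathcal F$ consist of all $f_\sigma$. Let $\Phi$ consist of all maps $(t,x)\mapsto\phi_{\sigma^t}(x)$, where $\sigma^1,\dots,\sigma^T$ are arbitrary nodes of depth $m$.

The shells $B_v\setminus P_v$ along a path are disjoint, so the gradient of $f_\sigma$ in $z$ has norm at most $1$ almost everywhere. Its gradient in $u$ has norm at most $2/9$. Thus $f_\sigma$ is 2-Lipschitz. The nesting also gives
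$$f_\sigma(\phi_\sigma(x))=\sum_{j=1}^ma_j\sigma_j(x).\tag{9}$$
For admissible inputs, the suprema in (a) and (c) split over tasks. We may therefore assume $T=1$.

**Part (a).** The first block of $\phi_\sigma$ does not depend on $\sigma$ and contributes no width. For the second block, subadditivity of width and the finite-set bound give
$$w(\mathcal Z)\le\sum_{l<m}8a_{l+1}\sqrt{2Nd_l\log2}\le10m\sqrt N/\rho.$$

**Part (b).** Fix arbitrary points $(u_n,z_n)\in\mathbb R^{2d}$, $n\in[N]$. Let $\mu_v$ be the fraction of indices with $z_n\in B_v$, and put $\mu_v=0$ at depth $m$. At each depth these numbers sum to at most $1$. For a node $v'=(v,\sigma_j)$ of depth $j\ge1$, define
$$A_{v'}=\sum_n\xi_np_v(z_n)\sum_xq_x(u_n)\sigma_j(x),\qquad\pi_{v'}=2^{-j-1}(\mu_{v'}+2^{-d_j}\mu_v).$$
The weights $\pi_{v'}$ sum to at most $1$. The coefficient vector of $A_{v'}$ has norm at most $a_j\sqrt{N\mu_v}$. In particular, $A_{v'}=0$ when $\mu_v=0$, and we omit those nodes. By a union bound, there is a random $\Gamma\ge0$ with $\mathbb P(\Gamma>r)\le e^{-r^2/2}$ such that, for all remaining nodes,
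$$A_{v'}\le a_j\sqrt{N\mu_v}\,\Big(\Gamma+\sqrt{2\log(1/\pi_{v'})}\Big).$$

Consider a path $v_0,\dots,v_m=\sigma$, and abbreviate $\mu_{v_j}$ to $\mu_j$. This sequence is nonincreasing. Call $j$ a *drop* if $\mu_j<\mu_{j-1}/4$. Using the second summand of $\pi_{v_j}$ at a drop, and the first otherwise, gives
$$\log(1/\pi_{v_j})\le j+3+\log(1/\mu_{j-1})+d_j\mathbf 1\{j\text{ is a drop}\}.$$
Since $\mu\log(1/\mu)\le1$ and $a_j\sqrt{d_j}=1$,
$$A_{v_j}/\sqrt N\le a_j\big(\Gamma+\sqrt{2(j+4)}\big)+\sqrt{2\mu_{j-1}}\,\mathbf 1\{j\text{ is a drop}\}.$$
From one drop to the next, $\sqrt{\mu_{j-1}}$ decreases by a factor of at least $2$. The last terms therefore sum to at most $2\sqrt2$. Also, $\sum_{j\ge1}10^{-j}\sqrt{2(j+4)}<0.4$. Hence, simultaneously for all $\sigma$,
$$\sum_n\xi_nf_\sigma(u_n,z_n)=\sum_jA_{v_j}\le\sqrt N\,(\Gamma/9+0.4+2\sqrt2).$$
Taking expectations and using $\mathbb E\Gamma\le\sqrt{\pi/2}$ proves (b).

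**Part (c).** Choose $x_n\equiv n\pmod d$. Each residue class modulo $d_j$ contains at least $\lfloor N/d_j\rfloor\ge N/(2d_j)$ inputs. Restrict the supremum to the functions in (9), and optimize each sign separately. Khintchine's inequality shows that the width is at least
$$\sum_{j=1}^ma_jd_j\sqrt{\frac N{4d_j}}=\frac{m\sqrt N}2.\qquad\square$$

### C.6 Proof of Theorem 1 and Corollary 1

The width of a set is the supremum of the widths of its finite subsets, and the right side of Theorem 1 is monotone in both classes. We may thus assume that the classes are finite. Replacing $\phi$ by $L\phi$ and $f$ by $f(\cdot/L)$, we may also assume $L=1$.

Take any $h>N\hat{\mathfrak R}_X(\mathcal F\mid\Phi)$. Let $(\boldsymbol f,Z)$ maximize $\langle\xi,\boldsymbol f(Z)\rangle$, and put $V=\boldsymbol f(Z)$. Theorem 5(b), with $k=NT$ and $s=h/N$, gives
$$NT\,\hat{\mathfrak R}_X(\mathcal F^{\otimes T}\circ\Phi)\le3Th+64\int_{h/N}^\infty K_V(r)\,dr.$$

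Put $m=\lceil\log N/(2\log\lambda)\rceil$ and $s_j=\lambda^{2j-1}h/N$ for $j\in[m]$. The windows $[s_j/\lambda,\lambda s_j]$ cover $(h/N,h]$. The intervals $[s_j/2,s_j]$ are disjoint, so monotonicity and Theorem 5(a) give
$$\sum_js_jK_Z(s_j)\le2\int_0^\infty K_Z(r)\,dr\le2c_0w(\mathcal Z).$$
Summing (1) over the windows and adding (2), we obtain
$$\int_{h/N}^\infty K_V(r)\,dr\le(32\lambda+2)c_0w(\mathcal Z)+(2c_0m+16)Th.$$
Divide by $NT$ and let $h$ decrease to $N\hat{\mathfrak R}_X(\mathcal F\mid\Phi)$. This proves Theorem 1.

For Corollary 1, the excess risk of ERM is at most
$$\sup_{\boldsymbol f,\phi}\{(R-\hat R)(\boldsymbol f,\phi)-(R-\hat R)(\boldsymbol f^*,\phi^*)\}.$$
By symmetrization and scalar contraction, this supremum has mean at most $2\mathbb E\hat{\mathfrak R}_X(\mathcal F^{\otimes T}\circ\Phi)$. Changing one observation changes it by at most $2/(NT)$. Theorem 1 and McDiarmid's inequality complete the proof. $\square$

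### C.7 Proof of Theorem 2

We may assume $|S|\ge2$. Let $\xi$ be standard Gaussian, and put $G_z=\max_{f\in\mathcal G}\langle\xi,f(z)\rangle$. The difference $G_z-G_{z'}$ is at most $\max_f\langle\xi,f(z)-f(z')\rangle$. This maximum is $L\|z-z'\|$-Lipschitz in $\xi$ and has mean at most $Q\|z-z'\|$. Gaussian concentration gives, for $\theta>0$,
$$\log\mathbb Ee^{\theta(G_z-G_{z'})}\le\theta Q\|z-z'\|+\theta^2L^2\|z-z'\|^2/2.$$
Apply the Donsker–Varadhan inequality and optimize $\theta$. For random points $A,A'\in S$ with $\mathbb E\|A-A'\|^2\le r^2$, this yields
$$\mathbb E[G_A-G_{A'}]\le Qr+Lr\sqrt{2I(\xi;A,A')}.\tag{10}$$

Let $V$ maximize $G_z$, and define $M$ and $\iota$ from its law. For $r>0$, put $u(r)=\min\{u\ge0:2M(u)\le r^2\}$, which is finite by Lemma 1. Fix $\omega\in[0,1]$. Set $r_0=\operatorname{diam}(S)$, and for $j\ge1$ set $r_j=r_0e^{1-j-\omega}$ and $u_j=u(r_j)$.

Consider the process $\tau V+W_\tau$, where $W$ is a standard Brownian motion independent of $\xi$. Observing it up to time $u^2$ is statistically equivalent to observing $uV+\gamma$. Put $A_0=z_0$. For $j\ge1$, use fresh randomness to draw $A_j$ from the posterior law of $V$ at time $u_j^2$. Then
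$$\mathbb E\|A_j-V\|^2=2M(u_j)\le r_j^2.$$
The pair $(A_{j-1},A_j)$ has the same law as $(A_{j-1},V)$, so $\mathbb E\|A_j-A_{j-1}\|^2\le r_{j-1}^2$. Data processing gives $I(\xi;A_{j-1},A_j)\le\iota(u_j)$.

Since $S$ is finite, $\mathbb P(A_j\ne V)\to0$, and hence $\mathbb EG_{A_j}\to\mathbb EG_V$. Summing (10) and using $r_{j-1}\le er_j$ gives
$$\mathbb E[G_V-G_{z_0}]\le Qr_0+\sum_{j\ge1}r_j\Big(Q+eL\sqrt{2\iota(u(r_j))}\Big).$$
For nonnegative $H$, we have $\int_0^1\sum_{j\ge1}r_jH(r_j)\,d\omega=\int_0^{r_0}H(r)\,dr$. Averaging over $\omega$ therefore yields
$$\mathbb E[G_V-G_{z_0}]\le2Qr_0+eL\int_0^{r_0}\sqrt{2\iota(u(r))}\,dr.$$

Monotonicity gives $v\sqrt{M(v)}\le\int_0^v\sqrt M$, so (6) implies $\sqrt{2\iota(u)}\le\int_0^u\sqrt M$. Moreover, $v<u(r)$ implies $r<\sqrt{2M(v)}$. By Tonelli's theorem and Lemma 1,
$$\int_0^{r_0}\sqrt{2\iota(u(r))}\,dr\le\sqrt2\int_0^\infty M(v)\,dv\le2\sqrt2\,g(S).\qquad\square$$

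### C.8 Proof of Theorem 3

Taking a singleton $\Phi$ and the two constant mappings $\pm1$ shows that $\alpha\ge1$. Now put $\rho=\lceil80\beta\rceil\le\beta^8$ and $m=\lfloor\log N/(2\log\rho)\rfloor$. If $m\ge1$, Theorem 7 and the assumed inequality give
$$m/2\le20\beta m/\rho+4\alpha\le m/4+4\alpha.$$
Thus $m\le16\alpha$, which also holds when $m=0$. It follows that
$$1+\log N/\log\beta\le1+16(m+1)\le273\alpha.$$

Let $N\ge16$, and let $\kappa$ be a valid common multiplier. Either $\kappa>\log N$, or the pair $\alpha=\kappa$, $\beta=\log N$ is valid. In both cases $\kappa\ge\log N/(273\log\log N)$. Theorem 1 with $\lambda=2\sqrt{\log N}$ gives the matching upper bound. $\square$

### C.9 Proof of Theorem 4

Use the classes of Theorem 7 with $\rho=\lceil\log N\rceil$ and $m=\lfloor\log N/(2\log\rho)\rfloor$. For large $N$, we have $\rho\ge10$, $1\le m\le\rho$, and $m=\Theta(\log N/\log\log N)$. Task $t$ draws its inputs uniformly from $\{t\}\times[d]$. Parts (a) and (b) of Theorem 7 then give the stated complexity bounds.

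The labels lie in $\{-1,1\}^m$. Write $a=(a_1,\dots,a_m)$, and for $s\in\{-1,1\}^m$ define
$$\ell(\langle a,s\rangle,y)=\sum_ja_j\mathbf 1\{s_j\ne y_j\}.$$
If $s$ and $s'$ first differ at $j$, the two predictions differ by at least $16a_j/9$, while their losses differ by at most $10a_j/9$. Extend the loss linearly between consecutive points $\langle a,s\rangle$, and by constants beyond the extreme points. The result is 1-Lipschitz and takes values in $[0,1]$. Every real prediction has the same loss as a mixture of at most two points $\langle a,s\rangle$, with weights independent of $y$. We may therefore regard any learner as producing random signs $\hat s_j(t,x)$.

Index the problems by nodes $\sigma^1,\dots,\sigma^T$ of depth $m$. Given the input $(t,x)$, let the coordinates $y_j$ be independent with means $\eta_j\sigma^t_j(x)$, where $\eta_j=\frac14\sqrt{d_j/N}\le\frac14$. The Bayes-optimal signs are $\sigma^t_j(x)$, and by (9) the composite class realizes them. The learner's expected excess risk is
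$$\frac1{Td}\sum_{t,x}\sum_ja_j\eta_j\,\mathbb P(\hat s_j(t,x)\ne\sigma^t_j(x)).\tag{11}$$

Draw the problem uniformly from the family, and fix $t,x,j$. Condition on every sign except the value of $\sigma^t_j$ on the residue class of $x$. The two possible laws of the whole sample have Kullback–Leibler divergence
$$\frac N{d_j}\,\eta_j\log\frac{1+\eta_j}{1-\eta_j}\le\frac{4N\eta_j^2}{d_j}=\frac14.$$
By Pinsker's inequality, their total variation distance is less than $1/2$. The probability in (11), averaged over the family, is therefore at least $1/4$. Some problem thus has expected excess risk at least
$$\frac14\sum_ja_j\eta_j=\frac m{16\sqrt N}.\qquad\square$$
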